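# A SHORT PROOF OF THE DA CUNHA–POLAK SCALARIZATION THEOREM FOR CONVEX VECTOR-VALUED CRITERIA

Claude

*Autonomous unpublished manuscript*

## Introduction

The usual way to minimize several criteria at once is to minimize a sum of them with strictly positive weights. Every point found in this way is optimal in the sense of Pareto, but even in a convex problem some Pareto optima may be missed. Arrow, Barankin and Blackwell [1] showed that, for a compact convex set in Euclidean space, the missing points are limits of points that are found. Da Cunha and Polak obtained such a result in linear topological spaces, for continuous convex criteria on a closed, convex, locally compact constraint set, assuming that no Pareto optimum shares its cost vector with another feasible point. This is Theorem 4 of [2], which they single out as their major result on scalarization.

The proofs known to us obtain the weights from a minimax or separation theorem and then pass to a limit. The proof in [2], suggested by Halkin, separates the image of the constraint set from a family of thickened simplices. The modern proof, sketched in [4, Theorem 2.1], uses the dilating cones of [3]. It enlarges the ordering cone, finds an optimum for each enlarged cone, proves that these optima converge, and separates at each of them. To recover the theorem of [2], one must then return from cost vectors to feasible points and remove the restriction to a compact set.

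In Section I we prove the theorem by minimizing one function, a sum of exponentials of the criteria, and differentiating once in a real variable. The terms of the sum are the required weights. The proof needs no separation theorem, minimax theorem, auxiliary cone or convergent sequence of optima.

The ingredients have a history. The closest idea known to us is that of Gearhart [5], who approximates Pareto optima by "compromise solutions", which minimize a distance to an ideal point. Lin et al. [6] use the logarithm of a sum of exponentials as a smooth scalarization, and derive Pareto stationarity from the form of its gradient. The same function replaces separation in a well-known proof of Gordan's theorem [7, Section 2.2]. Our contribution is to center and scale the sum so that a single minimization proves the density theorem. We have not found this proof in the literature.

Section II extends the result to closed ordering cones that admit a strictly monotone continuous linear functional. Section III gives a short proof of the other principal result of [2], its multiplier rule. There the method is the classical one, based on Brouwer's theorem [2], [8], [9], and we claim only a shorter arrangement of it.

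## I. The Vector Problem and the Density Theorem

Let $A$ be a convex subset of a real linear topological space $\mathcal X$, and let $h=(h^1,\dots,h^p)$ map $A$ into the Euclidean space $E^p$. Inequalities between vectors are componentwise, and $h$ is called convex if each $h^i$ is convex.

**Definition 1:** A point $\hat x\in A$ *solves the problem $P$* if no $x\in A$ satisfies $h(x)\le h(\hat x)$ and $h(x)\ne h(\hat x)$. Such a solution is *regular* if it is the only point of $A$ at which $h$ takes the value $h(\hat x)$. The problem $P$ is *regular* if all its solutions are regular.

**Definition 2:** Let $L$ be the set of solutions of $P$. Let $M$ be the set of points that minimize $\langle\lambda,h(\cdot)\rangle$ over $A$ for some $\lambda\in E^p$ with $\sum_i\lambda^i=1$ and all $\lambda^i>0$.

**Theorem 1:** Suppose that $h$ is continuous and convex, that $\hat x$ is a regular solution of $P$, and that $\hat x$ has a compact neighborhood $K$ relative to $A$. Then $\hat x\in\overline M$.

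**Proof:** It suffices to show that $M$ meets every set $U$, open relative to $A$, with $\hat x\in U\subset K$. Subtracting a constant from $h$, we may assume that $h(\hat x)=0$. Since $\hat x$ is a regular solution, it is the only point of $A$ at which $h\le0$. Hence

$$\max_i h^i(x)>0\quad\text{for all }x\in K\setminus U. \tag{1}$$

As $K\setminus U$ is compact, we can choose $t>0$ so that $t\max_i h^i>\log p$ on this set. Let $x^*$ minimize over $K$ the continuous function

$$F(x)=\sum_{i=1}^p e^{t h^i(x)}. \tag{2}$$

We have $F(\hat x)=p$, while $F>p$ on $K\setminus U$. Therefore $x^*\in U$.

Put $w^i=e^{t h^i(x^*)}>0$, and let $x$ be any point of $A$. For all small $s\ge0$ the point $(1-s)x^*+sx$ lies in $U\subset K$. The minimality of $x^*$ and the convexity of $h$ then give

$$\sum_i w^i=F(x^*)\le F\big((1-s)x^*+sx\big)\le\sum_i w^i e^{st\,[h^i(x)-h^i(x^*)]}. \tag{3}$$

The two ends of (3) agree at $s=0$, so the derivative of the right end at $s=0$ is nonnegative:

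$$\sum_i w^i\,[h^i(x)-h^i(x^*)]\ge0 .$$

This holds for every $x\in A$. Thus $x^*\in M$, with weights $\lambda=w/\sum_i w^i$. ∎

**Corollary** (Theorem 4 of [2])**:** Let $A$ be a closed convex subset of a Hausdorff locally convex space, and let $V$ be a closed convex neighborhood of the origin such that $A\cap(V+x)$ is compact for each $x\in A$. If $h$ is continuous and convex and $P$ is regular, then $L\subset\overline M$.

**Proof:** Given $\hat x\in L$, apply Theorem 1 with $K=A\cap(V+\hat x)$. ∎

**Remark 1:** Theorem 1 does not require $A$ to be closed, or $\mathcal X$ to be Hausdorff or locally convex. It assumes regularity and local compactness only at $\hat x$. Lower semicontinuity of the $h^i$ would also suffice, since continuity was used only to minimize $\max_i h^i$ and $F$ over compact sets.

**Remark 2:** For a given $U$, the assumption that $\hat x$ is a regular solution served only to establish (1). The rest of the proof shows that, when $h(\hat x)=0$, condition (1) by itself implies $U\cap M\neq\emptyset$.

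## II. An Application to Cone Orderings

The concluding section of [2] indicates an extension to orderings defined by cones. For closed cones this follows from Remark 2, even when there are infinitely many criteria.

Let $Q$ be a closed convex cone in a real locally convex space $\mathcal Y$, and write $y_1\prec y_2$ when $y_1-y_2\in Q$. Let $D$ be the set of continuous linear functionals on $\mathcal Y$ that are strictly negative on $Q\setminus\{0\}$. A map $h:A\to\mathcal Y$ is *convex for this ordering* if

$$h((1-s)x+sx')\prec(1-s)h(x)+s\,h(x')\quad\text{for all }x,x'\in A,\ 0\le s\le1 .$$

In that case $\lambda\circ h$ is a convex function for each $\lambda\in D$. A point $\hat x\in A$ is a *regular solution for this ordering* if $x\in A$ and $h(x)\prec h(\hat x)$ imply $x=\hat x$.

**Theorem 2:** Suppose that $Q$ is closed, that $D\ne\emptyset$, and that $h$ is continuous and convex for the ordering. Let $\hat x$ be a regular solution having a compact neighborhood $K$ relative to $A$. Then every neighborhood of $\hat x$ contains a point that minimizes $\lambda\circ h$ over $A$ for some $\lambda\in D$.

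**Proof:** Take $U$ as in Theorem 1 and assume that $h(\hat x)=0$. If $x\in K\setminus U$, then $h(x)\notin Q$. By the Hahn–Banach theorem there is a continuous linear functional $a$ with $a\le0$ on $Q$ and $a(h(x))>0$. After adding a small positive multiple of an element of $D$, we may assume that $a\in D$.

By compactness, there are $a_1,\dots,a_k\in D$, $k\ge1$, such that $\max_j a_j(h(x))>0$ for all $x\in K\setminus U$. This is (1) for the convex criteria $a_1\circ h,\dots,a_k\circ h$. By Remark 2, some point of $U$ minimizes $(\sum_j\lambda^ja_j)\circ h$ over $A$, with all $\lambda^j>0$. The functional $\sum_j\lambda^ja_j$ belongs to $D$. ∎

When $A$ is compact and $h$ is the identity, this is the known density theorem stated in [4, Theorem 2.1].

**Remark 3:** The closedness of $Q$ cannot be omitted. In $E^3$, let $Q$ be the union of the open negative orthant and the ray $\{(-s,0,0)\mid s\ge0\}$. Then $D=\{\lambda\ge0\mid\lambda^1>0\}$. Let $h$ be the identity on $A=\{(s,s,0)\mid0\le s\le1\}$. Every point of $A$ is a regular solution, but each $\lambda\in D$ attains its minimum on $A$ only at the origin.

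## III. Necessary Conditions for the Constrained Problem

We now drop the convexity assumptions. Let $\Omega\subset\mathcal X$, let $h:\mathcal X\to E^p$ and $r:\mathcal X\to E^m$ be continuous, and let $\prec$ be an ordering of $E^p$. Call $x$ *feasible* if $x\in\Omega$ and $r(x)=0$. Say that $y$ *improves on* $\hat y$ if $y\prec\hat y$ and $\hat y\not\prec y$. A feasible point $\hat x$ solves the *Basic Problem* of [2] if there is no feasible $x$ for which $h(x)$ improves on $h(\hat x)$.

**Definition 3:** A set $J\subset\{1,\dots,p\}$ is *critical* for $\hat y\in E^p$ if every $y$ that is sufficiently near $\hat y$, and has $y^i<\hat y^i$ for all $i\in J$, improves on $\hat y$.

The critical index sets of [2] have this property. A critical set is nonempty, since $\hat y$ does not improve on itself.

**Definition 4:** A nonempty convex cone $C\subset\mathcal X$, together with continuous linear maps $h':\mathcal X\to E^p$ and $r':\mathcal X\to E^m$, is a *conical approximation* to $\Omega$ at $\hat x$ if the following holds. Whenever $S$ is the convex hull of finitely many linearly independent vectors of $C$, there are continuous maps $\xi_\varepsilon:S\to\Omega$, $0<\varepsilon\le1$, such that, uniformly for $x\in S$ as $\varepsilon\to0$,

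$$\frac{h(\xi_\varepsilon(x))-h(\hat x)}{\varepsilon}\to h'(x),\qquad \frac{r(\xi_\varepsilon(x))-r(\hat x)}{\varepsilon}\to r'(x). \tag{4}$$

The conical approximations of [2] satisfy this definition, with $\xi_\varepsilon(x)=\hat x+\zeta_\varepsilon(\varepsilon x)$ in the notation used there.

We need two standard facts. A nonempty convex cone in a Euclidean space is either the whole space or is contained in a closed half-space bounded by a hyperplane through the origin. A continuous map of a simplex into itself has a fixed point (Brouwer's theorem).

**Theorem 3** (Theorem 1 of [2])**:** Let $\hat x$ solve the Basic Problem, let $J$ be critical for $h(\hat x)$, and let $C,h',r'$ be a conical approximation to $\Omega$ at $\hat x$. Then there is a nonzero pair $(\mu,\eta)\in E^p\times E^m$ such that

(i) $\mu^i\le0$ for $i\in J$, and $\mu^i=0$ for $i\notin J$;

(ii) $\langle\mu,h'(x)\rangle+\langle\eta,r'(x)\rangle\le0$ for all $x\in\overline C$.

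**Proof:** Consider the convex cone

$$W=\{(y,r'(x))\mid x\in C,\ y\in E^p,\ y^i\ge h'^i(x)\text{ for all }i\in J\}. \tag{5}$$

If $W\ne E^p\times E^m$, some nonzero $(\mu,\eta)$ has nonpositive inner product with every element of $W$. In (5) the coordinate $y^i$ is unbounded above for $i\in J$ and unrestricted for $i\notin J$, which gives (i). Taking $y=h'(x)$ gives (ii) on $C$, and by continuity on $\overline C$.

Suppose then that $W=E^p\times E^m$. Let $z_1,\dots,z_m$ be the coordinate unit vectors of $E^m$, and let $z_0=-(z_1+\dots+z_m)$. The simplex $\Sigma$ with these vertices has the origin in its interior. Since $((-1,\dots,-1),z_j)\in W$, there are $x_0,\dots,x_m\in C$ with

$$r'(x_j)=z_j,\qquad h'^i(x_j)\le-1\quad\text{for all }i\in J. \tag{6}$$

The $x_j$ are linearly independent. Indeed, if $\sum_ja_jx_j=0$, then applying $r'$ shows that the $a_j$ are all equal, and applying $h'^i$ for one $i\in J$ shows that they vanish. Let $S$ be their convex hull, let $\xi_\varepsilon$ be as in Definition 4, and let $\varphi:\Sigma\to S$ be the affine map sending $z_j$ to $x_j$.

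Since $r'(\varphi(z))=z$ and $r(\hat x)=0$, it follows from (4) that the continuous map

$$z\mapsto z-\varepsilon^{-1}\,r(\xi_\varepsilon(\varphi(z)))$$

tends to $0$ uniformly on $\Sigma$. For small $\varepsilon$ it therefore sends $\Sigma$ into itself and has a fixed point $z_\varepsilon$. The point $x_\varepsilon=\xi_\varepsilon(\varphi(z_\varepsilon))$ is then feasible.

By (4) and (6), $h(x_\varepsilon)\to h(\hat x)$, and $h^i(x_\varepsilon)\le h^i(\hat x)-\varepsilon/2$ for all $i\in J$ when $\varepsilon$ is small. Hence $h(x_\varepsilon)$ improves on $h(\hat x)$ for small $\varepsilon$, a contradiction. ∎

**Remark 4:** Some topological tool is unavoidable here, because Theorem 3 implies the no-retraction form of Brouwer's theorem. Suppose that $g$ were a continuous retraction of the unit ball of $E^m$ onto its boundary, and extend it by the identity outside the ball. On $\Omega=\mathcal X=E^1\times E^m$ put

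$$h(s,z)=s,\qquad r(s,z)=s^2g(z/s^2)\ \ (s\ne0),\qquad r(0,z)=z.$$

Then $\|r(s,z)-z\|\le2s^2$. So $r$ is continuous, and $C=\mathcal X$ is a conical approximation at the origin, with $\xi_\varepsilon(x)=\varepsilon x$, $h'=h$ and $r'(s,z)=z$. The origin is the only feasible point, so it is a solution for the usual ordering of $E^1$. But (ii) forces $(\mu,\eta)=0$, contrary to Theorem 3.

## Conclusion

The scalarization theorem of [2] needs only two facts of analysis: a continuous function attains its minimum on a compact set, and a differentiable function of $s\ge0$ with a local minimum at $0$ has a nonnegative derivative there. The sum (2) is large enough outside the prescribed neighborhood to keep its minimizer inside, and its terms at that minimizer are strictly positive weights. Separation entered this paper only in the extension to general closed cones and in the multiplier rule.
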